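\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[T1]{fontenc}

\newcommand{\nc}{\newcommand}
\nc{\RR}{\mathbb{R}} \nc{\CC}{\mathbb{C}} \nc{\VV}{\mathbb{V}} \nc{\HH}{\mathbb{H}}
\nc{\mJ}{\mathrm{J}} \nc{\Vh}{\mathrm{V}} \nc{\Edge}{\mathcal{E}}
\nc{\cO}{\mathcal{O}} \nc{\cF}{\mathcal{F}} \nc{\cZ}{\mathcal{Z}}
\nc{\bfA}{\mathbf{A}} \nc{\bfB}{\mathbf{B}} \nc{\bfQ}{\mathbf{Q}} \nc{\bfT}{\mathbf{T}}
\nc{\bfS}{\mathbf{S}} \nc{\bfM}{\mathbf{M}} \nc{\bfW}{\mathbf{W}} \nc{\Id}{\mathbf{I}}
\nc{\bfPi}{\boldsymbol{\Pi}}
\nc{\sA}{\mathsf{A}} \nc{\sK}{\mathsf{K}} \nc{\sP}{\mathsf{P}} \nc{\sF}{\mathsf{F}}
\nc{\sG}{\mathsf{G}} \nc{\sY}{\mathsf{Y}} \nc{\sM}{\mathsf{M}} \nc{\sL}{\mathsf{L}}
\nc{\sX}{\mathsf{X}}
\nc{\ii}{\mathrm{i}}
\nc{\curl}{\operatorname{curl}} \nc{\dist}{\operatorname{dist}}
\nc{\supp}{\operatorname{supp}} \nc{\sv}{\operatorname{sv}}
\nc{\re}{\operatorname{Re}} \nc{\im}{\operatorname{Im}}

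\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newenvironment{pf}{\noindent\textbf{Proof:}\par}{\hfill$\Box$\medskip}

\title{Spectral clustering and superlinear convergence of a nonlocal
Optimized Schwarz Method for edge elements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the domain decomposition method of Claeys, Collino and Parolin for time-harmonic
Maxwell's equations, with lowest order edge elements and Schur complement transmission
matrices built on whole subdomains. The partition may have cross-points, and is assumed
uniformly bi-Lipschitz equivalent to a regular one. For real coefficients that are merely
bounded and uniformly positive, we prove that the skeleton matrix is coercive with constant
$1-\delta$ on a subspace of codimension $O(\delta^{-2})$, uniformly under shape-regular mesh
refinement. The exponent cannot be lowered in general. The eigenvalues cluster at $1$ and
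$1\pm\ii$. Unrestarted \textsc{gmres}, in the norm of the transmission matrix, converges
superlinearly, and for a given partition and frequency its iteration count grows at most
logarithmically with the inverse of the discrete inf-sup constant. Clustering, at no more than
six points, and superlinear convergence also hold in absorbing media with constant loss tangents.
\end{abstract}

\section*{Introduction}

Optimized Schwarz Methods solve a wave problem by letting non-overlapping subdomains trade
impedance traces. They go back to Despr\'es~\cite{Despres}, and many transmission conditions
have since been designed for electromagnetics, see e.g.~\cite{DGG}. Non-local impedances give
geometric convergence when the partition has no cross-point~\cite{CGJ}. This restriction was
lifted in~\cite{Claeys21,CP} by making the exchange of traces non-local as well.

For edge element discretizations of Maxwell's equations, Claeys, Collino and Parolin~\cite{CCP}
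obtained in this way a skeleton system $(\Id+\bfPi\bfS)p=b$. Their main result
\cite[Prop.~2]{CCP} places its eigenvalues in the disk $|1-z|\le 1$ deprived of the origin, and
states that, in the norm given by the transmission matrix $\bfT$,
\begin{equation}\label{eq:old}
  \re\,(p,(\Id+\bfPi\bfS)p)_\bfT\ge\alpha\|p\|_\bfT^2,\qquad
  \|(\Id+\bfPi\bfS)p\|_\bfT\le 2\|p\|_\bfT
\end{equation}
for some $\alpha>0$. When $\bfT$ is a Schur complement, the theory of
\cite{CP,Parolin,Pechstein} gives $\alpha\ge c\beta^2$, where $\beta$ is the inf-sup constant
of the undecomposed discrete problem. The resulting convergence is linear, with
$O(\beta^{-2}\log(1/\mathrm{tol}))$ iterations for a tolerance $\mathrm{tol}$. The
two-dimensional experiments of~\cite{CCP} show eigenvalues gathering near $1\pm\ii$, which
\eqref{eq:old} does not explain.

The work closest to ours is that of Claeys~\cite{Claeys26} on the Helmholtz equation at the
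continuous level. He shows that $\bfS-\ii\Id$ is compact, and deduces superlinear convergence of
\textsc{gmres} from a theorem of Moret~\cite{Moret}. His argument rests on the compactness of
$H^1\subset L^2$, which has no counterpart in $H(\curl)$. For Maxwell's equations, the curl term,
the mass term and the impedance term each dominate on a large space, and the three have different
phases. One must then understand how the global matrix $\bfPi$ acts on these three spaces near
cross-points, and do so uniformly in the mesh.

We strengthen \cite[Prop.~2]{CCP} in three ways. Throughout, $\bfT$ is the Schur complement
matrix of~\cite{CCP} built on whole subdomains, the mesh is shape-regular, and the $\mJ$
subdomains of size $H$ are uniformly regular in the sense of Section~\ref{sec:geo}. The
wavenumber $\kappa$ satisfies $\kappa H\ge1$, and $\kappa h$ is bounded, $h$ being the mesh size.
In this summary the coefficients are real, bounded and uniformly positive, with no smoothness.
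We set
\begin{equation}\label{eq:N}
  N_0:=\mJ(\kappa H)^2,\qquad \Lambda:=\min\{\kappa H,\;1+\log(1/\beta)\},\qquad N:=N_0\Lambda .
\end{equation}

First, for every $\delta\in(0,1]$, the constants $\alpha$ and $2$ in \eqref{eq:old} can be
replaced by $1-\delta$ and $\sqrt2+\delta$ on a subspace of codimension at most
$CN_0(\delta^{-2}+\Lambda)$. Moreover, all but $CN\delta^{-2}$ eigenvalues lie within $\delta$ of
$1$, $1+\ii$ or $1-\ii$. Since $\Lambda\le\kappa H$, these numbers are bounded independently of
the mesh and of $\beta$. This is our main result, Proposition~\ref{prop:main}.

Second, the residuals of unrestarted \textsc{gmres} in the $\bfT$-norm satisfy
\[
  \|r_n\|_\bfT\le\beta^{-CN}\,(CN/n)^{n/6}\,\|r_0\|_\bfT ,
\]
so that $O(N\log(2/\beta)+\log(1/\mathrm{tol}))$ iterations suffice. The power of $\beta$ does
not grow with $n$, whereas the acoustic bound \cite[Cor.~5.7]{Claeys26} loses one power of the
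skeleton inf-sup constant per iteration. If the residual is compared with the initial error,
$\beta$ can be removed altogether.

Third, for a fixed polyhedral partition and a skeleton that includes the outer boundary, the
leading term $\kappa^2\delta^{-2}$ of the codimension is attained for small $\delta$ and fine meshes.

Our hypotheses are stronger than those behind \eqref{eq:old}. We do not treat the Despr\'es
matrix, thick skeletons, truncated auxiliary domains or restarted solvers, and we do not enlarge
the constant $\alpha$ valid on the whole space.

Sections~\ref{sec:geo} and~\ref{sec:problem} fix the setting and recall the method.
Section~\ref{sec:split} splits edge element fields into three parts, one for each term of the
energy. Section~\ref{sec:analysis} shows that these parts are almost preserved by $\bfPi$ and
$\bfS$, and ends with the main result. Section~\ref{sec:gmres} deals with \textsc{gmres}, and
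Section~\ref{sec:sharp} with the lower bound.

\section{Sub-domain partitioning}\label{sec:geo}

\subsection{Mesh and vector spaces}
Let $\Omega\subset\RR^3$ be a bounded polyhedral domain with a conforming tetrahedral mesh. An
element $\tau$ has diameter $h_\tau$, and $h:=\max h_\tau$. The domain is split into
non-overlapping subdomains $\Omega_1,\dots,\Omega_\mJ$ made of elements. Let $\Edge_j$ be the set
of edges of $\overline\Omega_j$, and $\Sigma$ the set of edges that belong to at least two of
the $\Edge_j$. We consider the two skeletons used in the experiments of~\cite{CCP}: the
\emph{interior} skeleton $\Gamma=\Sigma$, and the \emph{full} skeleton $\Gamma$ obtained by
adding the edges of $\partial\Omega$.

Put $\Vh(\Gamma_\oplus):=\prod_j\CC^{\Gamma\cap\Edge_j}$, and let
$\bfQ:\CC^\Gamma\to\Vh(\Gamma_\oplus)$ collect the restrictions. Let $\VV$ be the product of the
lowest order N\'ed\'elec spaces of the subdomains. A field is identified with its vector of edge
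circulations, and $\bfB:\VV\to\Vh(\Gamma_\oplus)$ retains those located on $\Gamma$. We write
$\VV_0:=\ker\bfB$, and $\VV_s$ for the N\'ed\'elec space of $\Omega$. Thus
\[
  \VV_0\subset\VV_s=\{u\in\VV:\ \bfB u\in\operatorname{range}\bfQ\}\subset\VV .
\]

\subsection{Geometric assumptions}
Let $\kappa>0$ be the wavenumber, and fix $C_0\ge1$. We assume the following.
\begin{itemize}
\item[(H1)] Each element $\tau$ contains a ball of radius $h_\tau/C_0$, and $\kappa h\le C_0$.
\item[(H2)] There are connected Lipschitz polyhedra $\hat\Omega,\hat\Omega_1,\dots,\hat\Omega_\mJ$
  and a bi-Lipschitz map $\cF:\hat\Omega\to\Omega$, with constants at most $C_0$, such that
  $\cF(\hat\Omega_j)=\Omega_j$. The domain $\hat\Omega$ carries a conforming coarse mesh whose
  tetrahedra have diameter at most $H$ and contain a ball of radius $H/C_0$, where
  $\kappa H\ge1$. Each $\hat\Omega_j$ consists of at most $C_0$ coarse tetrahedra. The faces of
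  $\partial\hat\Omega_j$ that lie in $\partial\hat\Omega$ form a set whose boundary in
  $\partial\hat\Omega_j$ is a possibly empty union of disjoint simple closed polygons.
\end{itemize}
Cross-points are allowed. The mesh need be neither quasi-uniform nor related to the coarse one.
Since $\cF$ may depend on the mesh, jagged interfaces of bounded distortion are covered.

Let $\cO$ be one of $\Omega,\Omega_1,\dots,\Omega_\mJ$, and let $\gamma$ be the union of the faces
of $\partial\cO$ that lie in $\partial\Omega$. Let $\gamma_0$ be $\emptyset$, $\partial\cO$ or
$\overline{\partial\cO\setminus\gamma}$. A hat on a set denotes its preimage by $\cF$, and
unadorned norms of functions are $L^2$ norms. We use two known facts.
\begin{itemize}
\item[(R1)] \emph{Regular decomposition}~\cite{HP}. Every $u\in H(\curl,\hat\cO)$ with zero
  tangential trace on $\hat\gamma_0$ splits linearly as $u=Z+\nabla\Phi$, with
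  $Z\in H^1(\hat\cO)^3$, $\Phi\in H^1(\hat\cO)$, $\Phi=0$ on $\hat\gamma_0$, and
  \[
    \|Z\|\le C_1\|u\|,\qquad \|\nabla Z\|\le C_1(\|\curl u\|+H^{-1}\|u\|).
  \]
\item[(R2)] \emph{Extension.} There are linear extension operators
  $H^1(\hat\gamma)\to H^1(\partial\hat\cO)\to H^{3/2}(\hat\cO)$, each bounded by $C_1$. Here
  $H^1$ is normed by $\|\nabla_T\psi\|+H^{-1}\|\psi\|$, and $H^{3/2}$ carries the Slobodeckij
  seminorm $|\nabla\Psi|_{1/2}$. The first is the Sobolev extension from a Lipschitz subset;
  for the second see~\cite{JK}.
\end{itemize}
By scaling, $C_1$ depends only on $C_0$ and on the shapes of the reference domains and of the
sets $\hat\gamma$, not on their sizes. From now on, $C$ and $c$ denote positive constants that
depend only on $C_0$ and $C_1$. In the proofs we choose the unit of length so that $H=1$, hence
$\kappa\ge1$.

\section{The scattering problem and its skeleton formulation}\label{sec:problem}

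\subsection{Variational problem}
The relative permittivity and permeability $\epsilon_r,\mu_r$ in $\Omega$, and the relative
impedance $\eta_r$ on $\partial\Omega$, are measurable functions. With the curl taken subdomain
by subdomain, set for $u,v\in\VV$
\[
  a(u,v):=\int_\Omega\big(\mu_r^{-1}\curl u\cdot\curl\overline v-\kappa^2\epsilon_r\,u\cdot\overline v\big)
  -\ii\kappa\int_{\partial\Omega}\eta_r^{-1}(n\times u)\cdot(n\times\overline v).
\]
As in~\cite{CCP}, we assume the following.
\begin{itemize}
\item[(H3)] The three coefficients have modulus at most $C_0$, real part at least $1/C_0$ and
  non-negative imaginary part. The form $a$ is non-degenerate on $\VV_s$.
\end{itemize}
Put $m_1:=\re\mu_r^{-1}$, $m_2:=\re\epsilon_r$, $m_3:=\re\eta_r^{-1}$, and define
$\iota=(\iota_1,\iota_2,\iota_3)$ by
\[
  \iota u:=\big(\sqrt{m_1}\,\curl u,\ \kappa\sqrt{m_2}\,u,\ \sqrt{\kappa m_3}\;n\times u\big)
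  \in L^2(\Omega)^3\times L^2(\Omega)^3\times L^2(\partial\Omega)^3 .
\]
We equip $\VV$ with the scalar product $(u,v)_\VV:=(\iota u,\iota v)$. Then
$a(u,v)=(D\iota u,\iota v)$, where $D$ multiplies the three components by
\[
  D_1:=\mu_r^{-1}/m_1,\qquad D_2:=-\epsilon_r/m_2,\qquad D_3:=-\ii\eta_r^{-1}/m_3 .
\]
With $(\sigma_1,\sigma_2,\sigma_3):=(1,-1,-\ii)$ we have
\begin{equation}\label{eq:D}
  |D_k|\le C,\qquad \im D_k\le0,\qquad \re(\overline\sigma_kD_k)=1 .
\end{equation}
Let $a_k$ be the mean value of $D_k$, and set
\begin{equation}\label{eq:sk}
  \Delta:=\max_k\|D_k-a_k\|_{L^\infty},\qquad s_k:=\frac{a_k+\ii}{a_k-\ii},\qquad
  \cZ:=\{1\pm s_1,\,1\pm s_2,\,1\pm s_3\}.
\end{equation}
By \eqref{eq:D}, $|a_k-\ii|\ge1$, $|s_k|\le1$ and $|1\pm s_k|\ge c$. The condition $\Delta=0$
means that the loss tangents, that is, the ratios of imaginary to real parts of the coefficients,
are constant. It holds in all the experiments of~\cite{CCP}. For real coefficients,
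$D_k=\sigma_k$, $(s_1,s_2,s_3)=(\ii,-\ii,0)$ and $\cZ=\{1,1\pm\ii\}$.

\subsection{Transmission, communication and scattering matrices}
The Schur complement transmission matrix of \cite[\S4.2]{CCP}, with auxiliary domain
$\Omega'=\Omega$, is the symmetric positive definite matrix $\bfT$ characterized by
\begin{equation}\label{eq:T}
  \|p\|_\bfT^2:=p^\top\bfT\overline p=\min\{\|v\|_\VV^2:\ \bfB v=p\}.
\end{equation}
If $\bfA$ is the matrix of $a$ on $\VV$, the communication, scattering and skeleton matrices are
\[
  \bfPi:=2\bfQ(\bfQ^\top\bfT\bfQ)^{-1}\bfQ^\top\bfT-\Id,\qquad
  \bfS:=\Id+2\ii\bfB(\bfA-\ii\bfB^\top\bfT\bfB)^{-1}\bfB^\top\bfT,\qquad
  \bfM:=\Id+\bfPi\bfS .
\]
It is proved in \cite[\S\S2--3]{CCP} that $\bfS$ is well defined and non-expansive in the
$\bfT$-norm, that $\bfPi$ is the $\bfT$-orthogonal reflection in $\operatorname{range}\bfQ$, and
that the discrete Maxwell problem is equivalent to a system $\bfM p=b$.

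\subsection{Volume representation}
Let $\HH:=\VV_0^\perp$, and let $\sP,\sP_0,\sP_s$ be the orthogonal projections of $\VV$ onto
$\HH,\VV_0,\VV_s$. Define operators on $\VV$ by $(\sA u,v)_\VV=a(u,v)$ and
$(\sK_ku,v)_\VV=(\iota_ku,\iota_kv)$. Then
\begin{equation}\label{eq:AK}
  \sK_k\ge0,\qquad \sK_1+\sK_2+\sK_3=\Id,\qquad \Big\|\sA-\sum_ka_k\sK_k\Big\|\le\Delta .
\end{equation}
The inf-sup constant $\beta$ in \eqref{eq:N} is the largest number in $(0,1]$ such that
$\|\sP_s\sA u\|_\VV\ge\beta\|u\|_\VV$ for all $u\in\VV_s$.

By \eqref{eq:T}, $\bfB$ is an isometry from $\HH$ onto $\Vh(\Gamma_\oplus)$, and we identify these
two spaces. The last estimate in the next lemma is known~\cite{CP,Pechstein}; we include its
short proof.

\begin{lem}\label{lem:volume}
We have $\bfPi=(2\sP_s-\Id)|_\HH$. For $p\in\HH$, set $v:=(\sA-\ii\sP)^{-1}p$, $u:=\sP v$ and
$q:=\sA v$. Then $q\in\HH$ and
\[
  p=q-\ii u,\qquad \bfS p=q+\ii u,\qquad \|u\|_\VV\le\|p\|_\VV,\qquad
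  \|\bfM p\|_\VV\ge c\beta\|p\|_\VV .
\]
\end{lem}
\begin{pf}
The range of $\bfQ$ corresponds to $\HH\cap\VV_s$, which gives the formula for $\bfPi$. As
$(\bfB v,\bfB y)_\bfT=(\sP v,y)_\VV$ for all $y\in\VV$, the system
$(\bfA-\ii\bfB^\top\bfT\bfB)v=\bfB^\top\bfT p$ reads $(\sA-\ii\sP)v=p$. This gives the two
identities, and $2\ii u=\bfS p-p$ gives the first inequality. Next,
\[
  \bfM p=2\sP_s\sA v-2\ii(\Id-\sP_s)v
\]
is an orthogonal sum. Hence
$\beta\|\sP_sv\|_\VV\le\|\sP_s\sA v\|_\VV+C\|(\Id-\sP_s)v\|_\VV\le C\|\bfM p\|_\VV$, and
$\|p\|_\VV\le C\|v\|_\VV\le C\beta^{-1}\|\bfM p\|_\VV$.
\end{pf}

\section{Splitting of edge element fields}\label{sec:split}

\subsection{A three-term decomposition}
We call \emph{size function} a Lipschitz function $\ell:\overline\Omega\to(0,1]$ such that
$|\nabla\ell|\le\theta_0$ in $\Omega$ and $\kappa\ell\le1$ on $\partial\Omega$. The constant
$\theta_0\le1$ depends only on $C_0$ and is fixed in the proof below. We write
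$\lambda:=\kappa\ell$. An element is \emph{small} if $h_\tau\le\min_\tau\ell$, and \emph{large}
otherwise. The next lemma is a weighted variant of the discrete regular decomposition of Hiptmair
and Xu~\cite{HX}, with a third term for the impedance condition.

\begin{lem}\label{lem:split}
Let $\ell$ be a size function and $X\in\{\VV_0,\VV_s,\VV\}$. There are a subspace
$X^\circ\subset X$ of codimension at most $C\int_\Omega\ell^{-3}$, and linear maps $u\mapsto u_k$
from $X^\circ$ to $X$, such that $u=u_1+u_2+u_3$, $\|u_k\|_\VV\le C\|u\|_\VV$, and:
\begin{itemize}
\item[(i)] $\iota_1u_2=\iota_1u_3=0$ and $\iota_3u_2=0$;
\item[(ii)] $\|\lambda^{-1}\iota_2u_1\|+\|\lambda^{-1/2}\iota_3u_1\|+\|\lambda^{-1/2}\iota_2u_3\|\le C\|u\|_\VV$;
\item[(iii)] $u_2+u_3=\nabla\phi$, where $\phi$ depends linearly on $u$, is continuous and
  piecewise affine in each subdomain, and satisfies
  $\kappa\|\phi/\ell\|_\Omega+\kappa^{1/2}\|\phi/\ell\|_{\partial\Omega}\le C\|u\|_\VV$; both
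  $u_1$ and $\phi$ vanish on large elements;
\item[(iv)] each $x\in\supp u_3$ is joined to $\partial\Omega$ by a segment in $\overline\Omega$,
  of length at most $C\ell(x)$, on which $\ell\ge\ell(x)/2$; if $X=\VV_0$ and the skeleton is
  full, then $u_3=0$.
\end{itemize}
The constants do not depend on $\ell$.
\end{lem}
\begin{pf}
If $X=\VV_s$ we work on $\cO=\Omega$, and otherwise on each $\cO=\Omega_j$ separately. On $\cO$,
the space $X$ consists of the N\'ed\'elec fields with zero tangential trace on $\gamma_0$. Here
$\gamma_0=\emptyset$ unless $X=\VV_0$, in which case $\gamma_0=\partial\cO$ for the full skeleton
and $\gamma_0=\overline{\partial\cO\setminus\gamma}$ for the interior one. Let $\tilde\tau$ be the
union of the elements of $\cO$ that touch $\tau$. As $\overline\cO$ is a manifold with boundary,
the elements around a vertex or an edge are connected through faces. We take $\theta_0$ so small
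that $|\nabla(\ell\circ\cF)|\le1$, and that $\ell$ varies by a factor at most $2$ on $\tilde\tau$
when $\tau$ is small.

\emph{Step 1: counting.} On a large element $\ell\le2h_\tau$, so that $\int_\tau\ell^{-3}\ge c$.
Next, subdivide each coarse tetrahedron recursively into eight by Freudenthal's rule, which
preserves shape regularity~\cite{Bey}. Stop as soon as a piece has diameter at most the minimum of
$\ell\circ\cF$ on it, and call the final pieces \emph{cells}. The diameter of a cell is comparable
to $\ell\circ\cF$ on it, because either its parent failed the test or it is a coarse tetrahedron.
Thus there are at most $C\int_\Omega\ell^{-3}$ large elements and cells. All functions built below
depend linearly on $u$, and $X^\circ$ will be defined by a bounded number of linear conditions per
large element and per cell. Mean values over cells refer to the composition with $\cF$.

\emph{Step 2: the field $u_1$.} Covariant pull-back by $\cF$ commutes with gradient and curl,
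preserves vanishing tangential traces, and changes $L^2$ norms by bounded factors~\cite{BPS}.
Applying (R1) to the pull-back of $u$, we get $u=Z+\nabla\Phi$ in $\cO$, with $\Phi=0$ on
$\gamma_0$ and
\[
  |Z|\le C|\zeta|,\qquad \kappa\|\zeta\|+\|\nabla\zeta\|\le C\|u\|_\VV .
\]
Here $\zeta\in H^1(\cO)^3$ is the regular part given by (R1), composed with $\cF^{-1}$. Let $\phi$
be the Scott--Zhang interpolant of $\Phi$, with faces in $\gamma_0$ assigned to the vertices of
$\gamma_0$. Then $u_1:=u-\nabla\phi$ belongs to $X$. Veeser's estimate \cite[Thm.~3.1]{Veeser}
for face-connected stars reads
\[
  \|\nabla(\Phi-\phi)\|_\tau^2\le C\sum_{\tau'\subset\tilde\tau}\ \min_{\xi\in\CC^3}\|\nabla\Phi-\xi\|_{\tau'}^2 .
\]
On $\tau'$, the field $u$ differs from a constant by at most $h_{\tau'}|\curl u|$. Therefore
\begin{equation}\label{eq:u1}
  \|u_1\|_\tau\le C\big(\|\zeta\|_{\tilde\tau}+h_\tau\|\curl u\|_{\tilde\tau}\big).
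\end{equation}
Let $f\subset\partial\Omega$ be a face of $\tau$. An inverse inequality and the Friedrichs inequality
$\|\zeta\|_{\tilde\tau}\le C(h_\tau^{1/2}\|\zeta\|_f+h_\tau\|\nabla\zeta\|_{\tilde\tau})$ give
\begin{equation}\label{eq:u1f}
  \|u_1\|_f\le C\big(\|\zeta\|_f+h_\tau^{1/2}\|\nabla\zeta\|_{\tilde\tau}+h_\tau^{1/2}\|\curl u\|_{\tilde\tau}\big).
\end{equation}
We require that $u_1$ and $\phi$ vanish on large elements, that $\zeta$ and $\phi$ have zero mean
on each cell, and that $\phi$ have zero mean on each cell face contained in $\partial\hat\Omega$.
The Poincar\'e and trace inequalities on cells yield
$\|\zeta/\ell\|+\|\ell^{-1/2}\zeta\|_{\gamma}\le C\|\nabla\zeta\|$. Summing \eqref{eq:u1} and
\eqref{eq:u1f} over small elements now gives the first two bounds in (ii).

Moreover $\|u_1\|_\VV\le C\|u\|_\VV$. Indeed $\curl u_1=\curl u$, the mass term is controlled by
\eqref{eq:u1} and $\kappa h\le C_0$, and the boundary term by (ii) and $\lambda\le1$ on
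$\partial\Omega$. Hence $\|\nabla\phi\|_\VV\le C\|u\|_\VV$, and the Poincar\'e inequality on cells
and on their faces gives (iii).

\emph{Step 3: the fields $u_2$ and $u_3$.} By Step 2,
$\|\phi\|_{H^1(\gamma)}\le C\kappa^{-1/2}\|u\|_\VV$. Use (R2) to extend $\phi\circ\cF$ from
$\hat\gamma$ to a function $\hat\Psi\in H^{3/2}(\hat\cO)$. When $X=\VV_0$, we replace the first
extension by $\phi\circ\cF|_{\partial\hat\cO}$, which vanishes outside $\hat\gamma$. We require
that $\hat\Psi$ and $\nabla\hat\Psi$ have zero mean on each cell. A function $g$ of zero mean on
a cell $Q$ satisfies
\[
  \|g\|_Q^2\le\frac1{|Q|}\iint_{Q\times Q}|g(x)-g(y)|^2
  \le C\operatorname{diam}(Q)\iint_{Q\times Q}\frac{|g(x)-g(y)|^2}{|x-y|^4}.
\]
Apply this to $\nabla\hat\Psi$, and the Poincar\'e inequality to $\hat\Psi$. For
$\Psi:=\hat\Psi\circ\cF^{-1}$ we obtain
\begin{equation}\label{eq:Psi}
  \|\ell^{-3/2}\Psi\|+\|\ell^{-1/2}\nabla\Psi\|\le C|\nabla\hat\Psi|_{1/2}\le C\kappa^{-1/2}\|u\|_\VV .
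\end{equation}
Set $\chi:=(1-\dist(\cdot,\partial\Omega)/\ell)_+$, so that $|\nabla\chi|\le2/\ell$. Let $\phi_3$
be the Scott--Zhang interpolant of $\chi\Psi$, with faces in $\gamma$ assigned to the vertices of
$\gamma$, and faces in $\partial\cO$ to the other boundary vertices. Then $\phi_3=\phi$ on
$\gamma$, and on all of $\partial\cO$ if $X=\VV_0$. Consequently $u_3:=\nabla\phi_3$ and
$u_2:=\nabla(\phi-\phi_3)$ lie in $X$ and satisfy (i).

We finally require that $\phi_3$ vanish on large elements. The local bound
$\|\nabla\phi_3\|_\tau\le C\|\nabla(\chi\Psi)\|_{\tilde\tau}$ and \eqref{eq:Psi} give the last
bound in (ii). A point $x\in\supp u_3$ lies in a small element whose patch meets $\supp\chi$. Thus
$\dist(x,\partial\Omega)\le C'\ell(x)$, with $C'$ depending only on $C_0$. Taking
$\theta_0\le1/(2C')$ gives the first part of (iv). The second part holds because $\Psi=0$ in that
case. In particular $\lambda\le2$ on $\supp u_3$. Together with (ii) and
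$\iota_3u_3=\iota_3\nabla\phi$, this bounds $\|u_3\|_\VV$, and then $\|u_2\|_\VV$.
\end{pf}

\subsection{Discrete multiplication}
For a real Lipschitz function $w$ on $\overline\Omega$, let $\sM_w:\VV\to\VV$ multiply each
circulation by the value of $w$ at the midpoint of its edge. This operator preserves $\VV_0$. Let
$I_h$ be nodal interpolation in each subdomain. We denote by $|\cdot|_\tau$ the norm of a triple
restricted to $\tau$, $\tau$ and $\partial\tau\cap\partial\Omega$, and we put
$G_\tau:=\|\nabla w\|_{L^\infty(\tau)}$. For $u\in\VV$ and $\phi$ as in Lemma~\ref{lem:split},
\begin{align}
  |\iota\sM_wu-w\,\iota u|_\tau&\le CG_\tau\big(\|u\|_\tau+h_\tau|\iota u|_\tau\big)
     \le C\kappa^{-1}G_\tau|\iota u|_\tau,\label{eq:M1}\\
  |\iota\nabla I_h(w\phi)-w\,\iota\nabla\phi|_\tau&\le
     CG_\tau\big(\kappa\|\phi\|_\tau+\kappa^{1/2}\|\phi\|_{\partial\tau\cap\partial\Omega}\big).\label{eq:M2}
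\end{align}
Indeed, the left-hand sides do not change when a constant is added to $w$, so we may suppose
$|w|\le h_\tau G_\tau$ on $\tau$. The bounds then follow from inverse inequalities and the
equivalence of local $L^2$ norms with scaled norms of the degrees of freedom. For the boundary
terms, note that the tangential trace on a face involves only the degrees of freedom of that face.

\subsection{Choice of the size function}\label{sec:size}
Fix $\delta\in(0,1]$ and put $N_\delta:=N_0(\delta^{-2}+\Lambda)$. A property holds \emph{for
most} vectors of a space if it holds on a subspace of codimension at most $CN_\delta$. This notion
is preserved by preimages under linear maps and by a bounded number of intersections. For two
operators, we write $\sX\approx\sY$ if $\|(\sX-\sY)u\|_\VV\le C\delta\|u\|_\VV$ for most $u$.
Equivalently, $\sX-\sY$ is the sum of an operator of norm at most $C\delta$ and one of rank at
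most $CN_\delta$. This relation is compatible with sums, with adjoints, and with products by
operators of norm at most $C$.

A constant size function would lead to a count proportional to the volume, so we grade $\ell$
towards the coarse faces and edges. In each coarse tetrahedron, let $d\le r$ be the two smallest
barycentric coordinates. Put $t:=r-d$ if the face on which the smallest coordinate vanishes lies
in $\partial\hat\Omega$, and $t:=0$ otherwise. These functions are continuous and piecewise affine
on $\hat\Omega$, and we transport them to $\Omega$ by $\cF$. Their gradients are bounded by $C$.
Moreover $d=0$ on every $\partial\Omega_j$, $0\le t\le r$, $t=0$ on the interfaces, and $t=r$ on
$\partial\Omega$.

Let $\theta,\vartheta\in(0,1/2]$ be small constants depending only on $C_0$ and $C_1$. Their
values are fixed in Lemmas~\ref{lem:garding} and~\ref{lem:interior}. Set
\[
  \rho_1:=\delta/\kappa,\qquad \rho_2:=\delta^2/\kappa,\qquad R:=1+r/\rho_2,\qquad
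  L:=(\delta^{-1}+\Lambda)/(\vartheta\kappa),
\]
\[
  \ell_1:=\rho_1(1+d/\rho_1)^{1/2},\quad \ell_2:=\rho_2R^{7/10},\quad
  \ell_3:=\rho_2R^{3/5}+d,\quad \ell_4:=\kappa^{-1}+(d-3L)_+ ,
\]
\[
  \ell:=\theta\min\{\ell_1,\ell_2,\ell_3,\ell_4\},\qquad w_1:=(1+d/\rho_1)^{1/2}-1,\qquad w_2:=t/\ell_2 .
\]

\begin{lem}\label{lem:size}
For $\theta$ small enough, $\ell$ is a size function, $\int_\Omega\ell^{-3}\le CN_\delta$, and
$\ell|\nabla w_1|+\ell|\nabla w_2|\le C$. Moreover, for every $u_3$ given by Lemma~\ref{lem:split},
\begin{align}
  &\lambda\le\delta(1+w_1)\ \text{ in }\Omega,\qquad \lambda\le\theta\ \text{ where }d\le3L,\label{eq:lam1}\\
  &\lambda\le2\theta\delta\ \text{ and }\ \lambda^{1/2}\le C\delta(1+w_2)\ \text{ on }\partial\Omega\cup\supp u_3.\label{eq:lam2}
\end{align}
\end{lem}
\begin{pf}
Each $\ell_k$ has a gradient bounded in terms of $C_0$ alone. Also $\ell\le1$, and
\eqref{eq:lam1} is immediate. On $\partial\Omega$ we have $d=0$, hence $\lambda\le\theta\delta$.
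So $\ell$ is a size function for small $\theta$. Clearly $|\nabla w_1|\le C/\ell_1$. Since
$t\le r$ and $|\nabla\ell_2|\le C\ell_2/(\rho_2+r)$, we also have $|\nabla w_2|\le C/\ell_2$.

For $g\ge0$, the integral of $g(d,r)$ over a coarse tetrahedron is at most
$C\int_0^1\!\int_0^y g(x,y)\,dx\,dy$. As $3/2>1$, $21/10>2$ and $6/5>1$, the integrals of
$\ell_1^{-3},\dots,\ell_4^{-3}$ are bounded by $C\rho_1^{-2}$, $C\rho_2^{-1}$, $C\rho_2^{-1}$ and
$C(\kappa^3L+\kappa^2)$ respectively. There are at most $C_0\mJ$ coarse tetrahedra, whence
$\int_\Omega\ell^{-3}\le CN_\delta$.

On $\partial\Omega$ we have $1+w_2=1+(R-1)R^{-7/10}\ge R^{3/10}$, and so
$\lambda\le\kappa\ell_3=\delta^2R^{3/5}\le\delta^2(1+w_2)^2$. Along the segment of
Lemma~\ref{lem:split}(iv), $w_2$ varies by at most $C$. This carries \eqref{eq:lam2} from
$\partial\Omega$ to $\supp u_3$.
\end{pf}

From now on, Lemma~\ref{lem:split} is used with this size function, so that it applies to most
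$u\in X$.

\section{Analysis of the skeleton formulation}\label{sec:analysis}

\subsection{Concentration near the skeleton}
We first show that most fields of $\HH$ live close to the coarse faces. The idea of combining a
Caccioppoli inequality with finitely many Poincar\'e conditions comes from the theory of low-rank
approximation for elliptic problems~\cite{BH}.

\begin{lem}\label{lem:loc}
For most $g\in\HH$ we have $\|w_1\iota g\|\le C\|g\|_\VV$. The bound
$\|w_2\iota g\|\le C\|g\|_\VV$ holds for most $g\in\VV_s^\perp$, and for most $g\in\HH$ if
$\Gamma=\Sigma$.
\end{lem}
\begin{pf}
Let $w$ be $w_1$ or $w_2$. For $u\in\VV^\circ$, set $\sL u:=\sM_wu_1+\nabla I_h(w\phi)$. On large
elements both $u$ and $\sL u$ vanish. On small elements $G_\tau\le C/\ell$ and
$h_\tau G_\tau\le C$. Thus \eqref{eq:M1}, \eqref{eq:M2} and Lemma~\ref{lem:split}(ii)--(iii) give
\begin{equation}\label{eq:L}
  \|\iota\sL u-w\,\iota u\|\le C\|u\|_\VV .
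\end{equation}
The circulation of $\sL u$ vanishes on every edge on which $w=0$. Hence $\sL u\in\VV_0$ if
$w=w_1$ or $\Gamma=\Sigma$, and $\sL u\in\VV_s$ in any case. In each situation of the statement,
$g$ is therefore orthogonal to the range of $\sL$.

For most $g$, both $g$ and $y:=\sL g$ lie in $\VV^\circ$. Using \eqref{eq:L} for $y$ and then for $g$,
\[
  0=\re\,(\iota g,\iota\sL y)\ge\re\,(w\,\iota g,\iota y)-C\|g\|_\VV\|y\|_\VV
  \ge\|w\,\iota g\|^2-C\|g\|_\VV\big(\|w\,\iota g\|+\|g\|_\VV\big).
\]
The claim follows by Young's inequality.
\end{pf}

\subsection{Three almost invariant subspaces}
The next lemma takes the place of the compactness that is available in acoustics.

\begin{lem}\label{lem:comm}
For all $k$, we have $\sP\sK_k\approx\sK_k\sP$ and $\sP_s\sK_k\approx\sK_k\sP_s$. For $k\ne l$,
we have $\sP\sK_k\sK_l\approx0$.
\end{lem}
\begin{pf}
Let $X$ be $\VV_0$ or $\VV_s$, and take $u\in X^\circ$ and $g\in X^\perp\subset\HH$. Since
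$(u_k,g)_\VV=0$,
\[
  (\sK_ku,g)_\VV=\sum_{l\ne k}\big[(\iota_ku_l,\iota_kg)-(\iota_lu_k,\iota_lg)\big].
\]
By Lemma~\ref{lem:split}(i), only three kinds of terms can be non-zero. For most $g$,
Lemma~\ref{lem:split}(ii), \eqref{eq:lam1} and Lemma~\ref{lem:loc} give
\begin{equation}\label{eq:cross}
  |(\iota_2u_1,\iota_2g)|\le C\delta\|u\|_\VV\,\|(1+w_1)\iota g\|\le C\delta\|u\|_\VV\|g\|_\VV .
\end{equation}
The other two terms vanish if $X=\VV_0$ and the skeleton is full. In the remaining cases,
\eqref{eq:lam2} gives in the same way
\[
  |(\iota_3u_1,\iota_3g)|+|(\iota_2u_3,\iota_2g)|\le C\delta\|u\|_\VV\,\|(1+w_2)\iota g\|
  \le C\delta\|u\|_\VV\|g\|_\VV .
\]
The conditions on $u$ and on $g$ are independent of each other. Hence
$(\Id-\sP_X)\sK_k\sP_X\approx0$, where $\sP_X$ is the orthogonal projection onto $X$. Subtracting
the adjoint relation proves the first assertion.

We now use Lemma~\ref{lem:split} with $X=\VV$. Define $\sY u:=u_1$ on $\VV^\circ$, and $\sY:=0$ on
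its orthogonal complement. Then $\|\sY\|\le C$ and $\sK_1\approx\sK_1\sY$. Estimate
\eqref{eq:cross} still holds for most $g\in\HH$, so that $\sP\sK_2\sY\approx0$.

Put $\sG:=\sK_3(\Id-\sK_3)=\sK_3\sK_1+\sK_3\sK_2$. Since $0\le\sG\le\sK_3$ and
$\sG\le\sK_1+\sK_2$, Lemma~\ref{lem:split}(i)--(ii) and \eqref{eq:lam2} give
\[
  \|\sG^{1/2}u\|_\VV\le\|\iota_3u_1\|+\|\iota_2u_3\|\le C\delta^{1/2}\|u\|_\VV\qquad(u\in\VV^\circ).
\]
By the min-max principle, $\sG\approx0$. Therefore
\[
  \sP\sK_3\sK_1\approx\sP\sK_3\sK_1\sY=\sP\sG\sY-\sP\sK_3\sK_2\sY\approx-\sK_3\sP\sK_2\sY\approx0,
\]
and $\sP\sK_3\sK_2=\sP\sG-\sP\sK_3\sK_1\approx0$. Taking adjoints and commuting $\sP$ reverses
the order of the two factors. In particular $\sP\sK_1\sK_3\approx0$, and so
\[
  \sP\sK_1\sK_2\approx\sP(\Id-\sK_1)\sK_1\approx\sP(\Id-\sK_1)\sK_1\sY
  \approx\sP\sK_1\sK_2\sY\approx\sK_1\sP\sK_2\sY\approx0 .
\]
The relation $\sP\sK_2\sK_1\approx0$ follows again by taking adjoints.
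\end{pf}

These approximate relations can be turned into exact ones.

\begin{lem}\label{lem:round}
There are orthogonal projections $\sF_1,\sF_2,\sF_3$ of $\HH$, with mutually orthogonal ranges and
sum $\Id$, that commute with $\bfPi$, do not depend on $\delta$, and satisfy
$\sF_k\approx\sP\sK_k|_\HH$.
\end{lem}
\begin{pf}
Write $\sK_k':=\sP\sK_k|_\HH$. By Lemma~\ref{lem:comm}, $\bfPi\sK_k'\approx\sK_k'\bfPi$ and
$\sK_k'\sK_l'\approx0$ for $k\neq l$. Since $\sum_k\sK_k'=\Id$, also $(\sK_k')^2\approx\sK_k'$.
The self-adjoint operator
\[
  \sX:=\tfrac12\sum_kk\,(\sK_k'+\bfPi\sK_k'\bfPi)
\]
commutes with $\bfPi$ and has its spectrum in $[1,3]$. For each fixed polynomial $\pi$, it
satisfies $\pi(\sX)\approx\sum_k\pi(k)\sK_k'$. In particular $\pi_0(\sX)\approx0$ for
$\pi_0(x):=(x-1)(x-2)(x-3)$, and $\pi_k(\sX)\approx\sK_k'$ for the Lagrange polynomials $\pi_k$
of the nodes $1,2,3$.

Let $1_k$ be the indicator function of $[k-\frac12,k+\frac12)$, and set $\sF_k:=1_k(\sX)$. On
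$[1,3]$, the function $1_k-\pi_k$ is the product of $\pi_0$ by a bounded function. Hence
$\sF_k\approx\pi_k(\sX)\approx\sK_k'$.
\end{pf}

\subsection{Interior resonances}
In Lemma~\ref{lem:volume}, the interior part $\sP_0v$ of the local solution may be much larger
than $p$. The next two lemmas show that this affects only a limited number of traces. The first
uses the classical device of changing the sign of the gradient part of the test function, see
e.g.~\cite{Buffa}.

\begin{lem}\label{lem:garding}
If $\theta$ is small enough, every $u\in\VV_0^\circ$ supported in $\{d\le3L\}$ satisfies
$\|u\|_\VV\le C\|\sP_0\sA u\|_\VV$. Neither $\theta$ nor $C$ depends on $\vartheta$.
\end{lem}
\begin{pf}
Let $y:=\sum_k\sigma_ku_k\in\VV_0$. Then $\|y\|_\VV\le C\|u\|_\VV$ and
$\iota_ky=\sigma_k\iota_ku+\sum_{l\ne k}(\sigma_l-\sigma_k)\iota_ku_l$. We have
$\lambda\le2\theta$ on $\supp u\cup\partial\Omega\cup\supp u_3$. Therefore \eqref{eq:D} and
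Lemma~\ref{lem:split}(i)--(ii) give
\[
  \re a(u,y)\ge(1-C\theta^{1/2})\|u\|_\VV^2 .
\]
The constants come from \eqref{eq:D} and Lemma~\ref{lem:split} only. We choose $\theta$ so that
$C\theta^{1/2}\le1/2$.
\end{pf}

The second lemma uses an exponential weight, in the manner of Combes and Thomas~\cite{CT}.

\begin{lem}\label{lem:interior}
If $\vartheta$ is small enough, then $\|\sP\sA v_0\|_\VV\le C(\delta+\Delta)\|\sA v_0\|_\VV$ for
most $v_0\in\VV_0$.
\end{lem}
\begin{pf}
Since $\kappa h\le C_0$, we may take $\vartheta$ so small that $d$ varies by at most $L/4$ on each
element. Set
\[
  w:=\big((1+\beta)e^{-\vartheta\kappa(d-L)_+}-\beta\big)_+ .
\]
Then $0\le w\le1$, and $w=1$ where $d\le L$. Also $w=0$ where $d\ge2L$: this is clear if
$\Lambda=1+\log(1/\beta)$, and if $\Lambda=\kappa$ the set $\{d\ge2L\}$ is empty because $L\ge1$.
Finally $|\nabla w|\le C\vartheta\kappa(w+\beta)$, so $w+\beta$ varies by a bounded factor on each
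element. Thus \eqref{eq:M1} gives
\begin{equation}\label{eq:CT}
  |\iota\sM_wy-w\,\iota y|_\tau\le C\vartheta\,\min_\tau(w+\beta)\;|\iota y|_\tau\qquad(y\in\VV).
\end{equation}

Put $u:=\sM_wv_0$, $E:=\|(w+\beta)\iota v_0\|$ and $f:=\|\sA v_0\|_\VV$. As $v_0\in\VV_s$, we
have $\beta\|v_0\|_\VV\le f$. Hence $E\le\|u\|_\VV+C\vartheta E+f$. For $y\in\VV$, the difference
\[
  a(u,y)-a(v_0,\sM_wy)=\big(D(\iota u-w\,\iota v_0),\iota y\big)-\big(D\iota v_0,\iota\sM_wy-w\,\iota y\big)
\]
is bounded by $C\vartheta E\|y\|_\VV$ according to \eqref{eq:CT}. Since
$\|\sM_wy\|_\VV\le C\|y\|_\VV$, we get $\|\sA u\|_\VV\le Cf+C\vartheta E$. The field $u$ is
supported in $\{d\le3L\}$, and lies in $\VV_0^\circ$ for most $v_0$. Lemma~\ref{lem:garding} then
yields $E+\|u\|_\VV\le Cf+C\vartheta E$. None of these constants depends on $\vartheta$, so we can
fix $\vartheta$ to obtain $\|u\|_\VV\le Cf$. By \eqref{eq:AK} and Lemma~\ref{lem:comm}, for most
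$v_0$,
\[
  \|\sP\sA u\|_\VV\le C(\delta+\Delta)f .
\]

It remains to treat $z:=v_0-u$, which is supported in $\{d\ge3L/4\}$ and satisfies
$\|\sA z\|_\VV\le Cf$. Let $g:=\sP\sA z$ and $\chi:=\min\{1,(4d/L-2)_+\}$. The field $\sM_\chi g$
equals $g$ on the elements where $z\ne0$, and is supported in $\{d\ge L/4\}$. On the latter set
$1+w_1\ge1/(2\delta)$, because $L\ge1/(\kappa\delta)$. As $|\nabla\chi|\le C\kappa$,
\eqref{eq:M1} and Lemma~\ref{lem:loc} give $\|\sM_\chi g\|_\VV\le C\delta\|g\|_\VV$ for most
$v_0$. Hence
\[
  \|g\|_\VV^2=a(z,g)=a(z,\sM_\chi g)\le C\delta f\|g\|_\VV .
\]
Adding the bounds for $\sP\sA u$ and $\sP\sA z$ ends the proof.
\end{pf}

The only property of $\Lambda$ used so far is that it equals one of the two numbers in its
definition. All the above lemmas thus remain true with $\kappa H$ in place of $\Lambda$.

\subsection{Coercivity and location of the eigenvalues}
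We can now state the main result. Recall the numbers $N_0,\Lambda,N$ from \eqref{eq:N}, and
$\Delta,\cZ$ from \eqref{eq:sk}. Adjoints and singular values $\sv_1\ge\sv_2\ge\dots$ refer to
the $\bfT$-scalar product.

\begin{prop}\label{prop:main}
Assume (H1)--(H3). Let $\Gamma$ be the interior or the full skeleton, and let $\bfT$ be given by
\eqref{eq:T}. There is a normal matrix $\bfW$, with eigenvalues in $\cZ$, such that the following
holds for every $\delta\in(0,1]$.
\begin{itemize}
\item[(i)] There is a subspace $U_\delta\subset\Vh(\Gamma_\oplus)$ of codimension at most
  $CN_0(\delta^{-2}+\Lambda)$ such that
  \[
    \|(\Id+\bfPi\bfS)p-\bfW p\|_\bfT\le(\delta+C\Delta)\|p\|_\bfT\qquad(p\in U_\delta).
  \]
\item[(ii)] If the coefficients are real, then for all $p\in U_\delta$
  \[
    \re\,(p,(\Id+\bfPi\bfS)p)_\bfT\ge(1-\delta)\|p\|_\bfT^2,\qquad
    \|(\Id+\bfPi\bfS)p\|_\bfT\le(\sqrt2+\delta)\|p\|_\bfT .
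  \]
\item[(iii)] If $\Delta=0$, at most $C'N\delta^{-2}$ eigenvalues of $\Id+\bfPi\bfS$, counted with
  algebraic multiplicity, lie at a distance greater than $\delta$ from $\cZ$.
\end{itemize}
The constant $C$ depends only on $C_0$ and $C_1$. The constant $C'$ also depends on the least
distance between distinct points of $\cZ$, which equals $1$ for real coefficients.
\end{prop}
\begin{pf}
Set $\bfW:=\Id+\bfPi\sum_ks_k\sF_k$. By Lemma~\ref{lem:round}, this matrix is normal and has its
eigenvalues in $\cZ$. Given $p$, take $v$ and $u$ as in Lemma~\ref{lem:volume}, and put
$v_0:=v-u\in\VV_0$. From $\sA v_0=p+\ii u-\sA u$ we obtain
\[
  \|\sA v_0\|_\VV\le C\|p\|_\VV,\qquad \sP\sA u-\ii u=p-\sP\sA v_0 .
\]
Both $u$ and $v_0$ depend linearly on $p$. So \eqref{eq:AK} and Lemmas~\ref{lem:round}
and~\ref{lem:interior} give, for most $p$,
\[
  \Big\|\sum_k(a_k-\ii)\sF_ku-p\Big\|_\VV\le C(\delta+\Delta)\|p\|_\VV .
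\]
As $|a_k-\ii|\ge1$, the same bound holds for $u-\sum_k(a_k-\ii)^{-1}\sF_kp$. Now
$\bfS p=p+2\ii u$ and $s_k=1+2\ii/(a_k-\ii)$. Applying the isometry $\bfPi$ and replacing
$\delta$ by $\delta/C$ proves (i).

For real coefficients, $\Delta=0$ and $\bfW-\Id=\ii\bfPi(\sF_1-\sF_2)$ is skew-adjoint with norm
at most $1$. This gives (ii).

Suppose finally that $\Delta=0$. The codimension in (i) is at most $CN\delta^{-2}$, and
$\|\bfM-\bfW\|\le2$. By the min-max principle, $\sv_m(\bfM-\bfW)\le C(N/m)^{1/2}$ for all $m$.
Let $\nu:=\#\cZ\le6$ and $\pi_\cZ(x):=\prod_{z\in\cZ}(x-z)$. Since $\pi_\cZ(\bfW)=0$, telescoping
expresses $\pi_\cZ(\bfM)$ as a sum of $\nu$ products, each with one factor $\bfM-\bfW$ and the
other factors bounded by $2$. Its singular values therefore obey a bound of the same form, and
\begin{equation}\label{eq:prod}
  \prod_{j\le m}\sv_j(\pi_\cZ(\bfM))\le(CN/m)^{m/2}.
\end{equation}
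By Weyl's inequality, this also bounds the product of the $m$ largest moduli of eigenvalues of
$\pi_\cZ(\bfM)$. If $g$ is the least distance between distinct points of $\cZ$, then
$|\pi_\cZ(x)|\ge(g/2)^{\nu-1}\dist(x,\cZ)$. So if $m$ eigenvalues of $\bfM$ lie farther than
$\delta$ from $\cZ$, we must have $(g/2)^{\nu-1}\delta\le(CN/m)^{1/2}$. This is (iii).
\end{pf}

Consider a fixed partition, with $\Delta=0$. If $1/\beta$ grows at most polynomially with
$\kappa$, the number of exceptional directions at fixed $\delta$ is $O(\kappa^2\log\kappa)$. Up
to the logarithm, this is the number of square wavelengths on the skeleton. Without any
information on $\beta$, the number is $O(\kappa^3)$.

\section{Convergence of \textsc{gmres}}\label{sec:gmres}

Let $p_\star$ solve $\bfM p_\star=b$, let $p_0$ be an initial guess, and put $r_0:=b-\bfM p_0$
and $\mathcal K_n:=\operatorname{span}\{r_0,\dots,\bfM^{n-1}r_0\}$. The residuals of unrestarted
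\textsc{gmres} in the $\bfT$-scalar product satisfy
$\|r_n\|_\bfT=\min_{x\in\mathcal K_n}\|r_0-\bfM x\|_\bfT$. The location of the eigenvalues alone
does not control them. We use Moret's determinant argument~\cite{Moret}, combined with a
polynomial that vanishes at the clusters as in~\cite{CIKM,Claeys26}.

\begin{prop}\label{prop:gmres}
Under the assumptions of Proposition~\ref{prop:main}, suppose that $\Delta=0$ and let
$\nu:=\#\cZ$, so that $\nu=3$ for real coefficients and $\nu\le6$ in general. Then
\begin{align}
  \|r_n\|_\bfT&\le\beta^{-CN}\Big(\frac{CN}{n}\Big)^{n/(2\nu)}\|r_0\|_\bfT&&\text{for }n\ge1,\label{eq:g1}\\
  \|r_n\|_\bfT&\le5\,\Big(\frac{CN}{n}\Big)^{n/(CN)}\|p_\star-p_0\|_\bfT&&\text{for }n\ge CN.\label{eq:g2}
\end{align}
Both estimates remain true with $N$ replaced by $\mJ(\kappa H)^3$. The factor in \eqref{eq:g2}
then depends neither on the mesh nor on $\beta$.
\end{prop}
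\begin{pf}
All norms are $\bfT$-norms. For $0\le\xi\le1$, put $\bfM_\xi:=\bfM+\xi\Id$. This matrix has the
same Krylov spaces as $\bfM$, and \eqref{eq:old} gives
\begin{equation}\label{eq:shift}
  \|\bfM_\xi p\|^2\ge\|\bfM p\|^2+\xi^2\|p\|^2 .
\end{equation}
By Lemma~\ref{lem:volume}, all singular values of $\bfM_\xi$ are at least $c\max\{\beta,\xi\}$.
Since $|1\pm s_k|\ge c$, Proposition~\ref{prop:main}(i) with a small fixed $\delta$ shows that all
but $CN$ of them are at least $c$. The $n$-th exterior power therefore satisfies
\begin{equation}\label{eq:inv}
  \|{\wedge^n}\bfM_\xi^{-1}\|=\prod_{j\le n}\sv_j(\bfM_\xi^{-1})\le C^n\max\{\beta,\xi\}^{-CN}.
\end{equation}

For a matrix $\sX$, put $\omega_n(\sX):=r_0\wedge\sX r_0\wedge\dots\wedge\sX^{n-1}r_0$, and let
$\mu_n(\sX)$ be the minimum of $\|\pi(\sX)r_0\|$ over monic polynomials $\pi$ of degree $n$.
Computing a volume as height times base in two ways, we find
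\begin{equation}\label{eq:wedge}
  \mu_n(\sX)\,\|\omega_n(\sX)\|=\|\omega_{n+1}(\sX)\|
  =\dist\big(r_0,\operatorname{span}\{\sX r_0,\dots,\sX^nr_0\}\big)\,\|({\wedge^n}\sX)\,\omega_n(\sX)\| .
\end{equation}
It follows that
\[
  \mu_n(\sX)\le\|{\wedge^n}\sX\|\,\|r_0\|,\qquad
  \min_{x\in\mathcal K_n}\|r_0-\bfM_\xi x\|\le\|{\wedge^n}\bfM_\xi^{-1}\|\;\mu_n(\bfM_\xi).
\]
(If $\omega_n=0$, the Krylov space is invariant and the left-hand sides vanish.) With
$m:=\lfloor n/\nu\rfloor$, we have $\mu_n(\bfM_\xi)=\mu_n(\bfM)\le2^\nu\mu_m(\pi_\cZ(\bfM))$.
Inserting \eqref{eq:prod} and \eqref{eq:inv}, we obtain a constant $C_2$ such that
\begin{equation}\label{eq:gshift}
  \min_{x\in\mathcal K_n}\|r_0-\bfM_\xi x\|\le\max\{\beta,\xi\}^{-C_2N}\Big(\frac{C_2N}{n}\Big)^{n/(2\nu)}\|r_0\| .
\end{equation}
Here the replacement of $m$ by $n/\nu$ costs at most a factor $C^n$, because $N\ge1$. The choice
$\xi=0$ gives \eqref{eq:g1}.

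For $n\ge C_2N$, choose $\xi:=(C_2N/n)^{n/(2\nu(1+C_2N))}$. By \eqref{eq:gshift}, there is an
$x\in\mathcal K_n$ such that $y:=r_0-\bfM_\xi x$ satisfies $\|y\|\le\xi\|r_0\|$. Put
$e:=p_\star-p_0$, so that $r_0=\bfM e$ and $\|r_0\|\le2\|e\|$. By \eqref{eq:shift},
\[
  \|x\|=\|\bfM\bfM_\xi^{-1}e-\bfM_\xi^{-1}y\|\le\|e\|+\|r_0\|\le3\|e\| .
\]
Hence $\|r_n\|\le\|y+\xi x\|\le5\xi\|e\|$, which gives \eqref{eq:g2}. The whole argument used $N$
only as an upper bound, so any larger number may be substituted for it.
\end{pf}

For a fixed partition and frequency, \eqref{eq:g1} gives a decay like $\exp(-c\,n\log n)$,
uniformly over any family of meshes satisfying (H1) on which $\beta$ is bounded below. For
$n\ge3CN$ its right-hand side is at most $\beta^{-CN}\exp(-n/12)\|r_0\|_\bfT$, which gives the
iteration count announced in the introduction. The linear bound derived from \eqref{eq:old}
remains valid, and may be the better one for small $n$.

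\section{Sharpness of the codimension}\label{sec:sharp}

We finish by showing that the term $\kappa^2\delta^{-2}$ in Proposition~\ref{prop:main} cannot be
avoided. The obstruction comes from fields that oscillate along the absorbing boundary on the
scale $\delta/\kappa$.

\begin{prop}\label{prop:sharp}
Under the assumptions of Proposition~\ref{prop:main}, suppose that the coefficients are real, that
the skeleton is full and that $\cF$ is the identity. If $\delta\le c$ and $\kappa h\le c\delta$,
every subspace on which $\re\,(p,\bfM p)_\bfT\ge(1-\delta)\|p\|_\bfT^2$ has codimension at least
\begin{equation}\label{eq:lower}
  c\,\kappa^2|\partial\Omega|\,\delta^{-2}-CN_0(\delta^{-1}+\kappa H).
\end{equation}
\end{prop}
\begin{pf}
Let $\varrho\le c/\kappa$, and suppose $h\le c\varrho$. Choose $m\ge c|\partial\Omega|\varrho^{-2}$
disjoint half-balls of radius $\varrho$, with centres $x_j\in\partial\Omega$. Each lies in one
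coarse tetrahedron and meets its boundary only in one face of $\partial\Omega$, with normal $n_j$.
Fix a smooth real radial function $\psi$ supported in $\{|x|\le1/2\}$, with $\psi(0)=1$. Let
$\chi_j:=\psi((\cdot-x_j)/\varrho)$ in the $j$-th half-ball and $\chi_j:=0$ elsewhere in $\Omega$.
The edge interpolant $y_j\in\VV_s$ of $n_j\times\nabla\chi_j$ is supported in the same half-ball.
It satisfies $|\curl y_j|\le C\varrho^{-2}$ and $|y_j-n_j\times\nabla\chi_j|\le Ch\varrho^{-2}$.
Consequently
\begin{equation}\label{eq:bumps}
  \|y_j\|_\VV^2\le C/\varrho,\qquad
  -\int_{\partial\Omega}(n\times y_j)\cdot\nabla\chi_j\ge\int_{\partial\Omega}|\nabla_T\chi_j|^2-Ch/\varrho\ge c .
\end{equation}

Since the skeleton is full, $\sP$ preserves tangential traces on $\partial\Omega$, and the
$\sP y_j$ are linearly independent. We use the notation of Lemma~\ref{lem:volume}. The map
$p\mapsto u$ is an endomorphism of $\HH$, so the vectors $p$ for which $u$ has the form
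$\sum_jb_j\sP y_j$ make up a space of dimension at least $m$. For such $p$ we have $\bfPi u=u$, and
\begin{equation}\label{eq:flux}
  \re\,(p,\bfPi\bfS p)_\VV=(q,\bfPi q)_\VV-(u,\bfPi u)_\VV\le\|q\|_\VV^2-\|u\|_\VV^2 .
\end{equation}

Put $\chi:=\sum_jb_j\chi_j$ and $G:=(m_1^{-1/2}\nabla\chi,\ 0,\ -(\kappa m_3)^{-1/2}\nabla\chi)$.
By Green's formula, $G$ is orthogonal to $\iota\VV$, and
\[
  (D\iota v,G)=(1+\ii)\int_{\partial\Omega}(n\times v)\cdot\nabla\overline\chi .
\]
By \eqref{eq:bumps}, this number has modulus at least $c\sum|b_j|^2$. On the other hand
$\|G\|^2\le C\kappa^{-1}\sum|b_j|^2$ and $\|u\|_\VV^2\le C\varrho^{-1}\sum|b_j|^2$. Now $D$ is
unitary, and $\iota q$ is the orthogonal projection of $D\iota v$ onto $\iota\VV$. With
$v_0:=v-u$, Bessel's inequality gives a constant $c_1>0$ such that
\begin{equation}\label{eq:bessel}
  \|q\|_\VV^2\le\|v\|_\VV^2-\frac{|(D\iota v,G)|^2}{\|G\|^2}\le(1-c_1\kappa\varrho)\|u\|_\VV^2+\|v_0\|_\VV^2 .
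\end{equation}

Apply Lemmas~\ref{lem:comm} and~\ref{lem:garding} with a tolerance $\delta'$ and with $\kappa H$
in place of $\Lambda$. Then $L\ge1$, so the support condition of Lemma~\ref{lem:garding} is void.
As $\sP_0\sA v=0$, we obtain
\[
  \|v_0\|_\VV\le C\|\sP_0\sA v_0\|_\VV=C\|\sP_0\sA u\|_\VV\le C\delta'\|u\|_\VV
\]
after imposing at most $CN_0(\delta'^{-2}+\kappa H)$ linear conditions on $p$. Choose
$\varrho:=16\delta/(c_1\kappa)$, which is admissible under the hypotheses on $\delta$ and $h$.
Choose $\delta':=c\sqrt\delta$ so that $\|v_0\|_\VV^2\le8\delta\|u\|_\VV^2$. Then
\eqref{eq:bessel} becomes $\|q\|_\VV^2\le(1-8\delta)\|u\|_\VV^2$. In particular
$\|p\|_\VV\le2\|u\|_\VV$, and \eqref{eq:flux} gives
\[
  \re\,(p,\bfM p)_\bfT\le(1-2\delta)\|p\|_\bfT^2
\]
on a subspace whose dimension is at least \eqref{eq:lower}. This subspace meets the one in the
statement only at the origin.
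\end{pf}

\begin{thebibliography}{99}
\bibitem{BPS} S.~Bauer, D.~Pauly and M.~Schomburg. The Maxwell compactness property in bounded
weak Lipschitz domains with mixed boundary conditions. \emph{SIAM J. Math. Anal.} 48, 2016.
\bibitem{BH} M.~Bebendorf and W.~Hackbusch. Existence of $\mathcal H$-matrix approximants to the
inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. \emph{Numer. Math.} 95, 2003.
\bibitem{Bey} J.~Bey. Simplicial grid refinement: on Freudenthal's algorithm and the optimal
number of congruence classes. \emph{Numer. Math.} 85, 2000.
\bibitem{Buffa} A.~Buffa. Remarks on the discretization of some noncoercive operator with
applications to heterogeneous Maxwell equations. \emph{SIAM J. Numer. Anal.} 43, 2005.
\bibitem{CIKM} S.~L. Campbell, I.~C.~F. Ipsen, C.~T. Kelley and C.~D. Meyer. GMRES and the minimal
polynomial. \emph{BIT} 36, 1996.
\bibitem{Claeys21} X.~Claeys. Non-local variant of the optimised Schwarz method for arbitrary
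non-overlapping subdomain partitions. \emph{ESAIM Math. Model. Numer. Anal.} 55, 2021.
\bibitem{Claeys26} X.~Claeys. Coarse space preconditioning for Generalized Optimized Schwarz
Methods. Part I: continuous case. arXiv:2608.08505, 2026.
\bibitem{CCP} X.~Claeys, F.~Collino and E.~Parolin. Nonlocal Optimized Schwarz Methods for
time-harmonic electromagnetics. \emph{Adv. Comput. Math.} 48, 2022. arXiv:2108.11352.
\bibitem{CP} X.~Claeys and E.~Parolin. Robust treatment of cross-points in optimized Schwarz
methods. \emph{Numer. Math.} 151, 2022.
\bibitem{CGJ} F.~Collino, S.~Ghanemi and P.~Joly. Domain decomposition method for harmonic wave
propagation: a general presentation. \emph{Comput. Methods Appl. Mech. Engrg.} 184, 2000.
\bibitem{CT} J.-M. Combes and L.~Thomas. Asymptotic behaviour of eigenfunctions for multiparticle
Schr\"odinger operators. \emph{Comm. Math. Phys.} 34, 1973.
\bibitem{Despres} B.~Despr\'es. \emph{M\'ethodes de d\'ecomposition de domaine pour les probl\`emes
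de propagation d'ondes en r\'egime harmonique}. PhD thesis, Universit\'e Paris IX, 1991.
\bibitem{DGG} V.~Dolean, M.~J. Gander and L.~Gerardo-Giorda. Optimized Schwarz methods for
Maxwell's equations. \emph{SIAM J. Sci. Comput.} 31, 2009.
\bibitem{HP} R.~Hiptmair and C.~Pechstein. A review of regular decompositions of vector fields:
continuous, discrete, and structure-preserving. In \emph{Spectral and High Order Methods for
Partial Differential Equations ICOSAHOM 2018}, Springer, 2020.
\bibitem{HX} R.~Hiptmair and J.~Xu. Nodal auxiliary space preconditioning in H(curl) and H(div)
spaces. \emph{SIAM J. Numer. Anal.} 45, 2007.
\bibitem{JK} D.~Jerison and C.~E. Kenig. The inhomogeneous Dirichlet problem in Lipschitz domains.
\emph{J. Funct. Anal.} 130, 1995.
\bibitem{Moret} I.~Moret. A note on the superlinear convergence of GMRES.
\emph{SIAM J. Numer. Anal.} 34, 1997.
\bibitem{Parolin} E.~Parolin. \emph{Non-overlapping domain decomposition methods with non-local
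transmission operators for harmonic wave propagation problems}. PhD thesis, Institut Polytechnique
de Paris, 2020.
\bibitem{Pechstein} C.~Pechstein. A unified theory of non-overlapping Robin--Schwarz methods:
continuous and discrete, including cross points. \emph{J. Sci. Comput.} 96, 2023.
\bibitem{Veeser} A.~Veeser. Approximating gradients with continuous piecewise polynomial
functions. \emph{Found. Comput. Math.} 16, 2016. Numbering as in arXiv:1402.3945.
\end{thebibliography}

\end{document}
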